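# A SHORT PROOF OF STRONG CONVERGENCE OF HYBRID EXTRAGRADIENT ALGORITHMS FOR GENERALIZED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Chidume and Nnakwe. The theorem concerns consistent split problems in real Hilbert spaces, formed from monotone $L$-Lipschitz mappings, nonexpansive mappings and a bounded linear map $\nabla\neq0$. It states that a hybrid extragradient algorithm with step sizes $0<\lambda<1/\|\nabla\|^2$ and $0<\delta<1/L$ converges in norm to the solution nearest to its starting point. Our proof uses only the projection inequality, expansion of squares and one weakly convergent subsequence. It also covers the endpoint $\lambda=1/\|\nabla\|^2$ and the shrinking version of the algorithm.

**Keywords.** Extragradient method; Hybrid projection method; Monotone mappings; Split feasibility problems; Strong convergence.

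**2010 Mathematics Subject Classification.** 47H05, 47H09, 47J25.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces, let $\nabla:H_1\to H_2$ be a nonzero bounded linear map with adjoint $\nabla^*$, and let $L>0$. Throughout, we make the following assumptions, in which $i=1,\dots,N$.

- **(A1)** $M_i\subset H_1$ is nonempty, closed and convex, and $B_i:M_i\to H_1$ is monotone and $L$-Lipschitz.
- **(A2)** $T_i:H_2\to H_2$ is nonexpansive, with fixed point set $F(T_i)$.
- **(A3)** The following set is nonempty:

$$
\mathcal D=\Big\{z\in\bigcap_{i=1}^N VI(M_i,B_i):\ \nabla z\in\bigcap_{i=1}^N F(T_i)\Big\}.
$$

Here $VI(K,B)=\{z\in K:\langle Bz,w-z\rangle\ge0\ \ \forall w\in K\}$. The generalized split feasibility problem (GSFP) asks for a point of $\mathcal D$. When $N=1$, $B_1=0$ and $T_1$ is a metric projection, it is the split feasibility problem of Censor and Elfving [4]. Other choices of $T_i$ give split variational inequalities of the kind introduced by Censor, Gibali and Reich [5].

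In 1976, Korpelevich [10] introduced the extragradient step

$$
u=P_K(y-\delta By),\qquad t=P_K(y-\delta Bu)
\tag{1.1}
$$

for monotone variational inequalities. In 2006, Nadezhkina and Takahashi [14] obtained norm convergence by combining it with the hybrid projection method, which goes back to Haugazeau [9] and was developed abstractly by Bauschke and Combettes [2]. In 2017, Tian and Jiang [17] placed a projected Landweber step before (1.1) and proved weak convergence for the GSFP with $N=1$.

In 2019, Chidume and Nnakwe [7] considered the following algorithm, started at any $v_1=v\in H_1$:

$$
\begin{cases}
y_n^i=P_{M_i}\big(v_n-\lambda\nabla^*(I-T_i)\nabla v_n\big),\\
u_n^i=P_{M_i}\big(y_n^i-\delta B_iy_n^i\big),\\
t_n^i=P_{M_i}\big(y_n^i-\delta B_iu_n^i\big),\\
C_n=\{z\in H_1:\|t_n^i-z\|\le\|v_n-z\|\ \text{ for all } i\},\\
W_n=\{z\in H_1:\langle z-v_n,v-v_n\rangle\le0\},\\
v_{n+1}=P_{C_n\cap W_n}v.
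\end{cases}
\tag{1.2}
$$

Their main result reads as follows.

**Theorem 1.1** ([7, Theorem 3.1]). *Under (A1)–(A3), if $0<\lambda<1/\|\nabla\|^2$ and $0<\delta<1/L$, then the iterates $v_n$ of (1.2) converge in norm to $P_{\mathcal D}v$.*

The proof in [7] draws on the calculus of averaged mappings, two lemmas on $\nabla^*(I-T_i)\nabla$, a demiclosedness lemma and Rockafellar's maximality theorem. Its Cauchy argument also treats the sets $C_n$ as nested, which they need not be (Example 5.2).

We prove Theorem 1.1 without these tools, and allow $\lambda=1/\|\nabla\|^2$ as well. Three observations shorten the argument.

1. If the error in the first line of (1.2) is measured by $T_i\nabla v_n-\nabla y_n^i$, it is controlled by a single projection inequality.
2. One extragradient estimate, with its test point left free, serves both to make the residuals vanish and to identify the limit.
3. Once *one* solution is found in the ball of radius $\lim\|v_n-v\|$ about $v$, the definition of $W_n$ forces the whole sequence to converge to it in norm.

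Section 2 lists the elementary facts we use. Section 3 contains the proof and its variants, and Section 4 gives applications. Section 5 gives two examples and compares the argument with earlier ones, to which several of its ingredients are due.

## 2. PRELIMINARIES

Strong and weak convergence are written $\to$ and $\rightharpoonup$.

**Definition 2.1.** A mapping $B$ is *monotone* if $\langle Ba-Bb,a-b\rangle\ge0$ on its domain. It is *$\eta$-inverse strongly monotone*, where $\eta>0$, if this inner product is at least $\eta\|Ba-Bb\|^2$. A *nonexpansive* mapping is a $1$-Lipschitz one.

We write $P_Ka$ for the point of $K$ nearest to $a$, whenever there is exactly one. This is the case if $K$ is nonempty, closed and convex, and then $p=P_Ka$ is characterized among points of $K$ by

$$
\langle a-p,w-p\rangle\le0\qquad\forall w\in K.
\tag{2.1}
$$

Expanding the squares gives

$$
2\langle a-b,c-d\rangle=\|a-d\|^2+\|b-c\|^2-\|a-c\|^2-\|b-d\|^2.
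\tag{2.2}
$$

If $\{a_n\}$ is bounded and $a_n-b_n\to0$, then for each fixed $w$,

$$
\|a_n-w\|^2-\|b_n-w\|^2=\langle a_n-b_n,a_n+b_n-2w\rangle\to0.
\tag{2.3}
$$

Finally, a bounded sequence in a Hilbert space has a weakly convergent subsequence, closed convex sets are weakly closed, and bounded linear maps preserve weak convergence. The proof of Theorem 3.1 uses nothing else.

## 3. MAIN RESULTS

### 3.1. The hybrid method for the GSFP

**Theorem 3.1.** *Assume (A1)–(A3), and let $0<\lambda\le1/\|\nabla\|^2$ and $0<\delta<1/L$. For every $v\in H_1$, the point $P_{\mathcal D}v$ exists, algorithm (1.2) is well defined, and $v_n\to P_{\mathcal D}v$.*

*Proof.* The computations below hold for each $i$. We omit this index from $B_i,T_i,y_n^i,u_n^i,t_n^i$, and put

$$
e_n=\|y_n-u_n\|^2+\|u_n-t_n\|^2.
$$

**Step 1. The algorithm is well defined.**

Suppose that $v_n$ is given, and let $z\in\mathcal D$. Inequality (2.1) for $y_n$, tested at $z$, reads

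$$
\langle v_n-y_n,z-y_n\rangle\le\lambda\langle\nabla v_n-T\nabla v_n,\nabla z-\nabla y_n\rangle.
$$

Apply (2.2) to both sides:

$$
\begin{aligned}
\|v_n-y_n\|^2+\|y_n-z\|^2-\|v_n-z\|^2
\le{}&\lambda\|\nabla v_n-\nabla y_n\|^2-\lambda\|T\nabla v_n-\nabla y_n\|^2\\
&+\lambda\big[\|T\nabla v_n-\nabla z\|^2-\|\nabla v_n-\nabla z\|^2\big].
\end{aligned}
$$

The first term on the right is at most the first term on the left. The bracket is nonpositive, because $T$ is nonexpansive and fixes $\nabla z$. Hence

$$
\lambda\|T\nabla v_n-\nabla y_n\|^2\le\|v_n-z\|^2-\|y_n-z\|^2.
\tag{3.1}
$$

Now let $w\in M_i$ be arbitrary. Add (2.1) for $u_n$, tested at $t_n$, to (2.1) for $t_n$, tested at $w$. Since $B$ is $L$-Lipschitz and monotone,

$$
\begin{aligned}
\langle y_n-u_n,t_n-u_n\rangle+\langle y_n-t_n,w-t_n\rangle
&\le\delta\langle By_n-Bu_n,t_n-u_n\rangle+\delta\langle Bu_n,w-u_n\rangle\\
&\le\tfrac12\delta Le_n+\delta\langle Bw,w-u_n\rangle.
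\end{aligned}
$$

By (2.2), twice the left side equals $e_n+\|t_n-w\|^2-\|y_n-w\|^2$. Thus

$$
(1-\delta L)e_n+2\delta\langle Bw,u_n-w\rangle\le\|y_n-w\|^2-\|t_n-w\|^2\qquad\forall w\in M_i.
\tag{3.2}
$$

Take $w=z$, so that $\langle Bz,u_n-z\rangle\ge0$, and add (3.1):

$$
\lambda\|T\nabla v_n-\nabla y_n\|^2+(1-\delta L)e_n\le\|v_n-z\|^2-\|t_n-z\|^2.
\tag{3.3}
$$

In particular, $\mathcal D\subset C_n$.

The set $C_n\cap W_n$ is defined by continuous affine inequalities, so it is closed and convex. If $\mathcal D\subset W_n$, this set contains $\mathcal D$. Then $v_{n+1}$ exists, and (2.1) gives $\mathcal D\subset W_{n+1}$. As $W_1=H_1$, induction shows that all iterates exist and satisfy

$$
\mathcal D\subset W_n,\qquad v_{n+1}\in C_n\cap W_n.
\tag{3.4}
$$

**Step 2. The residuals vanish.**

By (2.2), the condition $z\in W_n$ can be written as

$$
\|z-v_n\|^2\le\|z-v\|^2-\|v_n-v\|^2.
\tag{3.5}
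$$

Using this with $z\in\mathcal D$ and with $z=v_{n+1}$, we see that $\|v_n-v\|$ is nondecreasing with limit $R\le\operatorname{dist}(v,\mathcal D)$, and that $v_{n+1}-v_n\to0$. Since $v_{n+1}\in C_n$,

$$
\|t_n-v_n\|\le2\|v_{n+1}-v_n\|\to0.
$$

By (2.3), the right side of (3.3) tends to $0$, and hence so do both terms on its left. Therefore

$$
y_n-v_n\to0,\qquad u_n-v_n\to0,\qquad t_n-v_n\to0,\qquad T\nabla v_n-\nabla v_n\to0.
\tag{3.6}
$$

**Step 3. There is $x^*\in\mathcal D$ with $\|x^*-v\|\le R$.**

Choose one subsequence along which $v_n\rightharpoonup x^*$. All limits in $n$ in this step are taken along it. We have $\|x^*-v\|\le R$. Also $u_n\rightharpoonup x^*$, so $x^*\in M_i$.

By (3.6) and (2.3), passing to the limit in (3.2) gives $\langle Bw,w-x^*\rangle\ge0$ for all $w\in M_i$. Given $p\in M_i$, put $w=x^*+s(p-x^*)$ with $0<s\le1$, divide by $s$, and let $s\downarrow0$. We obtain $\langle Bx^*,p-x^*\rangle\ge0$, that is, $x^*\in VI(M_i,B_i)$.

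Next, put $a_n=\nabla v_n$ and $a=\nabla x^*$. Since $T$ is nonexpansive,

$$
\|a-Ta\|^2+2\langle a_n-a,a-Ta\rangle=\|a_n-Ta\|^2-\|a_n-a\|^2\le\|a_n-Ta\|^2-\|Ta_n-Ta\|^2.
$$

The right side tends to $0$ by (3.6) and (2.3), and $a_n\rightharpoonup a$. Hence $Ta=a$. As $i$ was arbitrary, $x^*\in\mathcal D$.

**Step 4. $v_n\to P_{\mathcal D}v$.**

Since $x^*\in\mathcal D$ and $\|x^*-v\|\le R\le\operatorname{dist}(v,\mathcal D)$, the set $\mathcal D$ has a point nearest to $v$, at distance $R$. For any such point $z$, (3.5) gives

$$
\|z-v_n\|^2\le R^2-\|v_n-v\|^2\to0
$$

along the full sequence. So the nearest point is unique and is the strong limit of $\{v_n\}$. $\square$

### 3.2. The modified hybrid method for the GSFP

The next result contains [7, Theorem 3.3].

**Theorem 3.2.** *Keep the hypotheses of Theorem 3.1. Put $K_1=H_1$, and replace the last line of (1.2) by*

$$
K_{n+1}=K_n\cap C_n,\qquad v_{n+1}=P_{K_{n+1}}v.
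\tag{3.7}
$$

*Then the algorithm is well defined and $v_n\to P_{\mathcal D}v$.*

*Proof.* Estimates (3.1)–(3.3) hold whatever the point $v_n$ is. By induction, each $K_n$ is therefore closed and convex and contains $\mathcal D$. Since $v_n=P_{K_n}v$, (2.1) gives $K_n\subset W_n$. Thus (3.4) holds. Steps 2–4 used the rule for $v_{n+1}$ only through (3.4), so they apply unchanged. $\square$

### 3.3. Both methods for common split variational inequalities

The next result contains [7, Theorems 3.2 and 3.4]. From now on, $Q_1,\dots,Q_N$ are nonempty closed convex subsets of $H_2$.

**Theorem 3.3.** *Assume (A1), and take $\lambda,\delta$ as in Theorem 3.1. Let $\mathcal F_i:H_2\to H_2$ be $\eta$-inverse strongly monotone, let $0<\mu<2\eta$, and set $T_i=P_{Q_i}(I-\mu\mathcal F_i)$. If*

$$
\mathcal D=\Big\{z\in\bigcap_i VI(M_i,B_i):\nabla z\in\bigcap_i VI(Q_i,\mathcal F_i)\Big\}\ne\emptyset,
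$$

*then $v_n\to P_{\mathcal D}v$ for both (1.2) and (3.7).*

*Proof.* By (2.1), $F(T_i)=VI(Q_i,\mathcal F_i)$ and $P_{Q_i}$ is nonexpansive. Moreover,

$$
\|(I-\mu\mathcal F_i)a-(I-\mu\mathcal F_i)b\|^2\le\|a-b\|^2-\mu(2\eta-\mu)\|\mathcal F_ia-\mathcal F_ib\|^2.
$$

So $T_i$ is nonexpansive, and Theorems 3.1 and 3.2 apply. $\square$

## 4. APPLICATIONS

The applications in [7, Section 4] follow by the same substitutions as there, now with the endpoint value of $\lambda$ included.

Let $Q\subset H_2$ be nonempty, closed and convex. Call $\mathcal G:Q\times Q\to\mathbb R$ *admissible* if, for all $a,b,c\in Q$:

- $\mathcal G(a,a)=0$ and $\mathcal G(a,b)+\mathcal G(b,a)\le0$;
- $\limsup_{s\downarrow0}\mathcal G(a+s(c-a),b)\le\mathcal G(a,b)$;
- $\mathcal G(a,\cdot)$ is convex and lower semicontinuous.

We use the following result of Combettes and Hirstoaga [8]. For admissible $\mathcal G$, $r>0$ and $x\in H_2$, there is exactly one $a\in Q$ such that

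$$
r\,\mathcal G(a,b)+\langle b-a,a-x\rangle\ge0\qquad\forall b\in Q.
$$

The map $T_r^{\mathcal G}:x\mapsto a$ is nonexpansive, and its fixed point set is $EP(\mathcal G)=\{a\in Q:\mathcal G(a,b)\ge0\ \ \forall b\in Q\}$.

**Theorem 4.1.** *Assume (A1), and take $\lambda,\delta$ as in Theorem 3.1. Define $T_i$ and $S_i$ in one of the following ways.*

1. *$T_i=T_r^{\mathcal G_i}$ and $S_i=EP(\mathcal G_i)$, where $r>0$ and $\mathcal G_i$ is admissible on $Q_i\times Q_i$.*
2. *$T_i=P_{Q_i}(I-\mu\Theta_i')$ and $S_i=\operatorname{Argmin}_{Q_i}\Theta_i$, where $\Theta_i:H_2\to\mathbb R$ is convex and differentiable, $\Theta_i'$ is $\eta$-inverse strongly monotone, and $0<\mu<2\eta$.*

*If $\mathcal D=\{z\in\bigcap_iVI(M_i,B_i):\nabla z\in\bigcap_iS_i\}$ is nonempty, then $v_n\to P_{\mathcal D}v$ for both (1.2) and (3.7).*

*Proof.* In the first case, combine the quoted result with Theorems 3.1 and 3.2. In the second, the first-order optimality condition gives $S_i=VI(Q_i,\Theta_i')$, and Theorem 3.3 applies. $\square$

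## 5. NUMERICAL EXAMPLES

In both examples, $N=1$, $M_1=H_1=H_2$ and $\nabla=I$. The iterates of (1.2) are computed exactly.

**Example 5.1.** Neither step size interval in Theorem 3.1 can be enlarged. Let $H_1=\mathbb R$ and $v=1$. In both cases below, $\mathcal D=\{0\}$.

- Take $T_1=-I$, $B_1=0$ and $\lambda>1$. Then $t_n=(1-2\lambda)v_n$ and $v_2=1-\lambda$. The sets $W_2=(-\infty,1-\lambda]$ and $C_2=[(1-\lambda)^2,\infty)$ are disjoint, so $v_3$ does not exist.
- Take $T_1=B_1=I$ and $\delta=1/L=1$. Then $u_n=0$ and $t_n=v_n$, so $v_n=1$ for all $n$.

**Example 5.2.** The sets $C_n$ need not be nested. Let $H_1=\mathbb R^2$, $B_1=0$, $T_1(a,b)=(-b,a)$, $\lambda=\frac12$ and $v=(4,0)$. Then $t_1=(2,2)$, $v_2=(3,1)$ and $t_2=(1,2)$, so

$$
C_1=\{(a,b):a-b\le2\},\qquad C_2=\{(a,b):4a-2b\le5\}.
$$

The point $(0,-\frac52)$ lies in $C_2$ but not in $C_1$.

Step 2 of the proof of [7, Theorem 3.1] uses $C_m\subset C_n$ and $v_m\in W_n$ for all $m>n$. The first relation fails in this example, and the second is justified there only for $m=n+1$. Our proof needs only (3.4).

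**Discussion.** Apart from [7], the shortest route to Theorem 1.1 that we know is to assemble it from existing results. One takes the properties of Landweber-type operators [3], the hybrid extragradient analysis of [14] or the closely related one of Malitsky and Semenov [12], and the weak-to-strong principle of [2]. Our argument saves work over both routes in three places.

1. **The split step.** Estimate (3.1) replaces the theory of averaged or Landweber-type operators and their compositions. It controls the residual directly in $H_2$, so the fixed points of $P_{M_i}(I-\lambda\nabla^*(I-T_i)\nabla)$ never have to be identified. It has no factor $1-\lambda\|\nabla\|^2$, which is why the endpoint costs nothing.

2. **The variational inequality.** The limit is identified in [7, 14] through maximal monotonicity, and in [12] through a second computation with the projection inequality. Here it is read off from (3.2), which is already available.

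3. **Strong convergence.** The usual ending, as in [2, 12] and the recent [11], starts from the projection onto a solution set known to be closed and convex. It identifies every weak cluster point with that projection, and then invokes the Kadec–Klee property. Step 4 replaces all of this with one more use of (3.5). Neither closedness nor convexity of $\mathcal D$ has to be proved.

Several ingredients are classical. The induction leading to (3.4) and the first half of Step 2 belong to Haugazeau's method [9, 2]. Inequality (3.2) is Korpelevich's estimate [10], with a free test point as in Nemirovski's analysis [15]. Step 3 contains Minty's line segment argument [13] and the standard Hilbert space proof of Browder's demiclosedness principle (compare Opial [16]). Chancelier [6] showed that the hybrid and shrinking methods converge under the same conditions.

Step 4 is closest to the Cauchy estimate of Bauschke, Chen and Wang [1] for the shrinking method. That estimate avoids weak convergence altogether, but relies on nested sets. Putting a solution in place of a later iterate makes it applicable to (1.2).

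## REFERENCES

[1] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639 (2012).

[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* 26 (2001), 248–264.

[3] A. Cegielski, Landweber-type operator and its properties, arXiv:1411.1904 (2014).

[4] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994), 221–239.

[5] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algorithms* 59 (2012), 301–323.

[6] J.-P. Chancelier, A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces, arXiv:0909.3393 (2009).

[7] C.E. Chidume, M.O. Nnakwe, Iterative algorithms for split variational inequalities and generalized split feasibility problems with applications, *J. Nonlinear Var. Anal.* 3 (2019).

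[8] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* 6 (2005), 117–136.

[9] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[10] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* 12 (1976), 747–756.

[11] J.I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891 (2026).

[12] Yu.V. Malitsky, V.V. Semenov, A hybrid method without extrapolation step for solving variational inequality problems, arXiv:1501.07298 (2015).

[13] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[14] N. Nadezhkina, W. Takahashi, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, *SIAM J. Optim.* 16 (2006), 1230–1241.

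[15] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004), 229–251.

[16] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[17] M. Tian, B.-N. Jiang, Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space, *J. Inequal. Appl.* 2017 (2017), Article 123.
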